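# On the accuracy limits of amplitude modulated kernels for regularized LTI system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An amplitude modulated locally stationary (AMLS) kernel combines a positive envelope with a stationary kernel. We determine how close such kernels can come to the optimal kernel, whose mean square error (MSE) from $N$ samples has order $1/N$. We consider discrete time, inputs resembling white noise, and a class of exponentially decaying impulse responses that covers almost every stable rational system. The design may use the true system but not the measurement noise. If the impulse response keeps the sign of its dominant mode, the order $1/N$ is attained. A single sample of the opposite sign changes the answer. Among AMLS kernels that penalize every system of $\ell^1$ gain above $B$ more than the true one, the least MSE then has order $N^{-1}\sqrt{\log N/\log B}$, for $B$ between a constant and $N$. If one stable AMLS kernel and one regularization parameter serve all $N$, the best rate is $N^{-1}\sqrt{\log N/\log\log N}$. If the kernel's Hilbert space must also contain the true response, the rate $N^{-1}(\log N)^\alpha$ is attainable if and only if $\alpha>1/2$.

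## 1 Introduction

The kernel-based regularization method estimates the impulse response of a linear time-invariant (LTI) system by penalized least squares [1–3]. Its accuracy depends on the kernel that defines the penalty. The best kernel is known: it is $g^0(t)g^0(s)$, where $g^0$ is the true impulse response [2]. Although unavailable in practice, it is the target that kernel design tries to imitate.

One systematic route to kernel design is due to Chen [4]. He observed that the stable spline (SS) kernel [1] and the diagonal correlated (DC) kernel [2] both have the form $b(t)b(s)k^c(t-s)$, and proposed to design the envelope $b$ and the stationary kernel $k^c$ separately. These are the AMLS kernels. The envelope is required to be positive, so that $b$ describes the decay and $k^c$ the correlation; see the last remark of [4, Section 3].

Later work has studied the harmonic analysis of such kernels [5], their integrability [6] and their norms [7]. The closest work on accuracy is that of Pillonetto and Scampicchio [8], who bound the error of stable spline estimators and their generalizations and study minimax optimality in order. A minimax lower bound applies to every estimator, so it cannot measure what is lost through the form of the kernel. We know of no earlier lower bound that holds at a single system for all envelopes and all stationary kernels.

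In this paper, we give such bounds, together with kernels that attain them. The setting is discrete time, with inputs resembling white noise and exponentially decaying responses that have a dominant mode. What matters is whether $g^0$ has a *sign reversal*, that is, a sample whose sign is opposite to that of the dominant mode. Without one, AMLS kernels attain the order $1/N$. With one, they lose a factor that we determine from two perspectives.

From the first perspective, the kernel is redesigned for each $N$. The loss has order $\sqrt{\log N/\log B}$, where $B$, between a constant and $N$, measures how conservative the kernel may be. From the second, one kernel and one regularization parameter serve all $N$. The SS and DC kernels then lose a factor $\log N$. The best AMLS kernel loses $\sqrt{\log N/\log\log N}$, and it can achieve this only by excluding $g^0$ from its hypothesis space. Throughout, the design may use $g^0$, as the optimal kernel does. Tuning that depends on the measurement noise is not covered.

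The proofs borrow several ideas from harmonic analysis. The link between small monic polynomials and measures concentrated on a few arcs is developed in [9]. Dirichlet's approximation theorem is a classical tool for measures on thin sets [10]. Random choice of few frequencies is used as in [11]. Letting parts of a measure take turns at being concentrated comes from constructions of Ivashev-Musatov type; see [12] for recent work on such measures. The versions needed here are proved below.

Section 2 states the problem, and Sections 3 and 4 take the two perspectives in turn. Section 5 treats a second order example and Section 6 concludes. All proofs are in the Appendix.

## 2 Regularized Identification with AMLS Kernels

### 2.1 Impulse Response Estimation

Let $Y=\Phi g^0+V\in\mathbb R^N$, where
$$(\Phi f)(t)=\sum_{s=1}^t u(t-s)f(s),\qquad t=1,\dots,N.$$
The input $u$ is a given sequence. The noise $V$ has zero mean and covariance $\sigma^2I$ with $\sigma>0$. For a kernel $k$ on $\{1,2,\dots\}$ with reproducing kernel Hilbert space $\mathcal H=\mathcal H_k$, and for $\gamma>0$, put
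$$\hat g=\arg\min_{f\in\mathcal H}\ \|Y-\Phi f\|^2+\gamma\|f\|_{\mathcal H}^2,\qquad R_N(k,\gamma)=\frac N{\sigma^2}\,\mathbb E\|\hat g-g^0\|_2^2 .$$
The normalized MSE $R_N$ can be read as the number of parameters that the estimator effectively pays for. The kernel is *stable* if $\mathcal H\subset\ell^1$.

**Definition 2.1** ([4]). An AMLS kernel is a kernel $k(t,s)=b(t)b(s)k^c(t-s)$, where $b>0$ is bounded and $k^c$ is a stationary kernel with $k^c(0)=1$.

By Herglotz's theorem, $k^c(t)=\int z^t\,d\mu(z)$ for a probability measure $\mu$ on the unit circle $\mathbb T$ that is symmetric under conjugation. We call $\mu$ the spectral measure.

### 2.2 Inputs and Systems

The next two assumptions are in force in all results after Proposition 2.1.

**Assumption 2.1.** There are $c_1,c_2>0$ such that, for all large $N$ and all $f\in\ell^1$,
$$\|\Phi f\|^2\le c_2N\log N\,\|f\|_2^2,\tag{1}$$
$$c_1\sum_{t\le N/2}f(t)^2-N^{-1/3}\|f\|_1^2\le\frac{\|\Phi f\|^2}N\le c_2\|f\|_2^2+N^{-1/3}\|f\|_1^2.\tag{2}$$

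**Assumption 2.2.** We have $g^0(t)=\chi(t)m(t)$, where $\chi(t)=\sum_{l=1}^q a_le^{\mathrm i\omega_lt}$ is real and $m$ is real and never zero. There are $0<\lambda_1\le\lambda_2<1$ and an integer $t_1\ge1$ such that
$$0<m(t)\le\lambda_2^t,\qquad |g^0(t)|\ge\lambda_1^t,\qquad t\ge t_1.$$

**Definition 2.2.** A time $t_0$ is a *sign reversal* if $g^0(t_0)\chi(t_0)<0$.

**Proposition 2.1.**

(a) Almost every realization of white Gaussian noise satisfies Assumption 2.1.

(b) A stable rational system satisfies Assumption 2.2 if it has exactly one pole of largest modulus and this pole is nonzero. It also does so if the poles of largest modulus are one simple complex pair, for almost every phase of their residue. In both cases, the sign reversals are the times at which $g^0$ and its dominant mode have opposite signs.

Part (b) covers almost every stable system of any given order. For a positive dominant pole, a sign reversal exists exactly when the step response is not monotone.

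### 2.3 Optimal Kernel and Parametric Rate

**Proposition 2.2.**

(a) There is $c>0$ such that, for all large $N$, $R_N(k,\gamma)\ge c$ for every stable kernel and every $\gamma>0$.

(b) If $\mathcal H_k$ is finite dimensional and contains $g^0$, and $k(t,t)$ decays exponentially, then $R_N(k,\gamma)=O(1)$ for each fixed $\gamma$.

(c) If there is no sign reversal, some AMLS kernel satisfies the conditions of (b).

The optimal kernel satisfies the conditions of (b). It remains to study AMLS kernels when there is a sign reversal.

## 3 A Tuned Kernel Perspective

### 3.1 Conservatism of a Kernel

For a stable kernel with $g^0\in\mathcal H_k$, define
$$B(k)=\sup\{\|f\|_1:\ \|f\|_{\mathcal H_k}\le\|g^0\|_{\mathcal H_k}\}.$$
This is the largest gain among the systems that the kernel regards as at least as plausible as the true one. It does not change when $k$ is rescaled. Its least possible value is $\|g^0\|_1$, attained by the optimal kernel. Let
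$$R_N^*(B)=\inf\{R_N(k,\gamma):\ k\text{ stable AMLS},\ g^0\in\mathcal H_k,\ B(k)\le B,\ \gamma>0\}.$$

**Theorem 3.1.** Assume that there is a sign reversal. Then there are $B_0>1$ and $c,C>0$ such that, for all large $N$ and all $B\in[B_0,N]$,
$$c\sqrt{\frac{\log N}{\log B}}\le R_N^*(B)\le C\sqrt{\frac{\log N}{\log B}}.$$

Bounded conservatism therefore costs a factor $\sqrt{\log N}$. To reach the order $1/N$, an AMLS kernel containing $g^0$ must treat systems of gain polynomial in $N$ as no less plausible than $g^0$.

### 3.2 Sketch of the Idea

If $R_N$ is about $n$, the variance forces $\mu$ to concentrate within distance $N^{-c/n}$ of $O(n)$ points. By Dirichlet's theorem, these frequencies return to their initial phases, with accuracy $B^{-2}$, at some time $\tau\le B^{Cn}$. Unless $\tau N^{-c/n}$ is at least of order $1/B$, the sequence $g^0/b$ nearly repeats itself after time $\tau$. Since $b>0$, the sign reversal would then occur again, at a time when the dominant mode has taken over. Hence $n^2\log B\ge c\log N$.

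For the converse, about $n$ random cosines prevent a repetition up to time $B^{cn}$. A very narrow spectral band prevents it afterwards, and costs only about $n$ further effective parameters.

**Remark 3.1.** The stationary factor in this construction is built from sums and products of the cosine and sinc kernels, both of which appear in [4]. The number of terms has order $\sqrt{\log N/\log B}$. ◊

## 4 A Fixed Kernel Perspective

We now use the same kernel for all $N$.

### 4.1 Existing Kernels

**Proposition 4.1.** Let $k$ be a stable AMLS kernel.

(a) If $b$ decays exponentially and $g^0\in\mathcal H_k$, then $R_N(k,\gamma)=O(\log N)$ for each fixed $\gamma$.

(b) If $\mu$ has a nonzero absolutely continuous part and $\inf_N\gamma_N>0$, then $\limsup_N R_N(k,\gamma_N)/\log N>0$.

Part (a) is an upper bound of the type studied in [8] and is included for comparison. Part (b) applies to the SS kernel and to the DC kernel with correlation $|\rho|<1$. It also applies to squared exponential, Matérn and sinc factors with any envelope that makes the kernel stable.

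### 4.2 The Best Rate

Put $D_N=\sqrt{\log N/\log\log N}$.

**Theorem 4.1.** Assume that there is a sign reversal.

(a) For every stable AMLS kernel and every sequence with $\inf_N\gamma_N>0$,
$$\limsup_{N\to\infty}\frac{R_N(k,\gamma_N)}{D_N}\ge\frac1{64c_2}.$$

(b) There is a stable AMLS kernel with $R_N(k,\gamma)=O(D_N)$ for each fixed $\gamma>0$.

Part (a) does not assume that $g^0\in\mathcal H_k$. Its constant depends neither on the kernel nor on the system.

### 4.3 Kernels that Contain the True Response

**Theorem 4.2.** Assume that there is a sign reversal.

(a) For every stable AMLS kernel with $g^0\in\mathcal H_k$, there is $\alpha>1/2$ such that
$$\limsup_{N\to\infty}\ (\log N)^{-\alpha}\inf_{\gamma>0}R_N(k,\gamma)=\infty.$$

(b) For every $\alpha>1/2$, there is a stable AMLS kernel with $g^0\in\mathcal H_k$ and $R_N(k,\gamma)=O((\log N)^\alpha)$ for each fixed $\gamma>0$.

In particular, every kernel that attains the rate of Theorem 4.1 has $g^0\notin\mathcal H_k$.

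**Remark 4.1.** The kernels in the upper bounds use $g^0$, and their constants are large. They establish the limits of the AMLS form and are not proposed for short data records. ◊

## 5 A Case Study: Inverse Response

Consider
$$g_\pm(t)=0.8^t\pm2\cdot0.5^t.$$
The two systems have the same poles, and Assumption 2.2 holds with $\chi=1$. The response $g_+$ is positive. For $g_-$ we have $g_-(1)=-0.2$ and $g_-(t)>0$ for $t\ge2$, so its step response starts in the wrong direction. The best orders of $R_N$ are as follows, with $\gamma$ fixed in the rows for fixed kernels.

| Kernel class | $g_+$ | $g_-$ |
|---|---|---|
| Fixed SS or DC with a spectral density | $\log N$ | $\log N$ |
| Fixed AMLS containing $g^0$ | $1$ | $(\log N)^\alpha$, exactly for $\alpha>1/2$ |
| AMLS tuned for each $N$, with $B$ a large constant | $1$ | $\sqrt{\log N}$ |
| Fixed stable AMLS | $1$ | $\sqrt{\log N/\log\log N}$ |
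| Optimal kernel | $1$ | $1$ |

By Proposition 2.2(b), the kernel $0.8^{t+s}+0.5^{t+s}$ gives $R_N=O(1)$ for both systems. It is a sum of two AMLS kernels. A signed envelope also removes the loss, since $b=g_-$ and $k^c=1$ give the optimal kernel.

## 6 Conclusion

We have found the best orders of MSE that AMLS kernels can achieve under Assumptions 2.1 and 2.2. For a fixed kernel and regularization parameter, the factor $\log N$ of the SS and DC kernels can be removed when there is no sign reversal. Otherwise it can be reduced to $\sqrt{\log N/\log\log N}$ and no further.

The message for kernel design is that a single positive envelope leaves every change of sign to the stationary factor. A stationary factor of low complexity cannot describe an event that happens only once. Signed envelopes and sums of kernels avoid this restriction.

## References

[1] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46:81–93, 2010.

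[2] T. Chen, H. Ohlsson and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes – revisited. *Automatica*, 48:1525–1535, 2012.

[3] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao and L. Ljung. Kernel methods in system identification, machine learning and function estimation: A survey. *Automatica*, 50:657–682, 2014.

[4] T. Chen. On kernel design for regularized LTI system identification. *Automatica*, 90:109–122, 2018. arXiv:1612.03542.

[5] M. Zorzi and A. Chiuso. The harmonic analysis of kernel functions. *Automatica*, 94:125–137, 2018.

[6] M. Khosravi and R. S. Smith. Diagonally square root integrable kernels in system identification. arXiv:2302.12929.

[7] X. Fang, J. Zhang and T. Chen. Characterization of stable RKHSs with Sobolev spaces: From change of variables to modulation of amplitude. arXiv:2611.38602.

[8] G. Pillonetto and A. Scampicchio. Sample complexity and minimax properties of exponentially stable regularized estimators. *IEEE Trans. Automatic Control*, 67:2330–2342, 2022.

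[9] A. Borichev, A. Kononova and M. Sodin. Notes on the Szegő minimum problem. II. Singular measures. arXiv:1902.00872.

[10] J.-P. Kahane and R. Salem. *Ensembles parfaits et séries trigonométriques*. Hermann, 1963.

[11] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures and Algorithms*, 5:271–284, 1994.

[12] T. W. Körner. Extreme cases for Frostman's theorem. *Forum of Mathematics, Sigma*, 10:e65, 2022.

[13] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

## Appendix

### Preliminaries

Positive constants $c,C$ may change from line to line and may depend on $g^0$, $u$ and $\sigma$. In the proofs for Section 4 they may also depend on the fixed kernel and on $\gamma$ or $\inf_N\gamma_N$. By the closed graph theorem, every stable kernel has $\sup_{f\ne0}\|f\|_1/\|f\|_{\mathcal H}<\infty$.

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\mathcal P_n$ for the monic polynomials of degree $n\ge1$ with all zeros on $\mathbb T$. The *transform* of a complex measure $\nu$ on $\mathbb T$ is $t\mapsto\int z^td\nu$.

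For an AMLS kernel, put $x_t=k(\cdot,t)/b(t)$. Then $\langle x_t,x_s\rangle=k^c(t-s)$, and for $f\in\mathcal H$ the sequence $h=f/b$ satisfies $h(t)=\langle f,x_t\rangle$. By Cauchy–Schwarz, for every complex polynomial $P=\sum p_iz^i$,
$$\Big|\sum_ip_ih(t+i)\Big|\le\|f\|_{\mathcal H}\|P\|_\mu.\tag{A.1}$$
Conversely, if a real sequence $h$ is the transform of $F\mu$, then $x_t\mapsto h(t)$ extends to a functional of norm at most $\|F\|_\mu$. Hence
$$bh\in\mathcal H,\qquad\|bh\|_{\mathcal H}\le\|F\|_\mu.\tag{A.2}$$

For $P\in\mathcal P_n$, divide $z^{t-1}=SP+r$ with $\deg r<n$. The coefficients of $1/P$ at infinity are dominated by those of $(z-1)^{-n}$. So the absolute coefficients of $S$ sum to at most $\binom{t-1}n$, and those of $r$ to at most $1+2^n\binom{t-1}n$. Applying (A.1) to $SP$ at time 1 gives
$$|h(t)|\le\Big(1+2^n\tbinom{t-1}n\Big)\max_{s\le n}|h(s)|+\tbinom{t-1}n\|f\|_{\mathcal H}\|P\|_\mu.\tag{A.3}$$

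For any stable kernel, let $s_1\ge s_2\ge\cdots$ be the singular values of $\Phi:\mathcal H\to\mathbb R^N$. At most $N$ are nonzero. For these, write $\Phi\varphi_i=s_iv_i$ with orthonormal $\varphi_i$ and $v_i$. Then $\hat g=\sum_i s_i(s_i^2+\gamma)^{-1}(v_i^TY)\varphi_i$. With $\bar g_N=\mathbb E\hat g$,
$$\frac{\sigma^2R_N}N=\|\bar g_N-g^0\|_2^2+\sigma^2\sum_i\frac{s_i^2\|\varphi_i\|_2^2}{(s_i^2+\gamma)^2}.\tag{A.4}$$
The function $\bar g_N$ minimizes $\|\Phi(g^0-f)\|^2+\gamma\|f\|_{\mathcal H}^2$. Its optimality condition and (1) give
$$\gamma|\langle\bar g_N,\varphi\rangle|\le c_2N\log N\,\|g^0-\bar g_N\|_2\|\varphi\|_2,\qquad\varphi\in\mathcal H.\tag{A.5}$$

### Proof of Proposition 2.1

*Part (a).* Take unit variance; other variances only change the constants. The norm of $\Phi$ on $\ell^2$ is at most $\max_\omega|\sum_{t=0}^{N-1}u(t)e^{\mathrm i\omega t}|$. This is almost surely $O(\sqrt{N\log N})$ by the Salem–Zygmund bound [13, Chapter 6], which gives (1).

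The matrix $\Phi^T\Phi$ has mean $\operatorname{diag}(N,N-1,\dots,1)$. Each diagonal entry is a sum of independent squares. Each other entry has the form $\sum_iu(i)u(i+d)$, which splits into two sums of independent products. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely all entries are within $O(\sqrt{N\log N})$ of their means. The resulting error in $\|\Phi f\|^2$ is at most $N^{2/3}\|f\|_1^2$ for large $N$. This gives (2).

*Part (b).* For a real dominant pole $p$, let $\chi_0(t)=\pm(\operatorname{sign}p)^t$ be the sign of the dominant mode. For a complex pair,
$$g^0(t)=a\lambda^t\big(\chi_0(t)+O(\rho^t)\big),\qquad \chi_0(t)=\cos(\omega t+\phi),$$
with $a>0$ and $\rho<1$. By Borel–Cantelli, for almost every $\phi$ there is $c>0$ with $|\chi_0(t)|\ge ct^{-2}$ for all $t$.

In both cases $g^0$ has a finite zero set $Z$. Put
$$\chi(t)=\chi_0(t)\prod_{s\in Z}\sin^2\big(\pi\sqrt2\,(t-s)\big),$$
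and let $m=g^0/\chi$ off $Z$ and $m=1$ on $Z$. Since $|\sin(\pi\sqrt2\,n)|\ge c/|n|$ for integers $n\ne0$, the assumption holds. Off $Z$, the signs of $\chi$ and $\chi_0$ agree. ∎

### Proof of Proposition 2.2

All our upper bounds rest on the following lemma.

**Lemma A.1.** Fix $b_0>0$ and $\lambda\in[\lambda_2,1)$. Suppose that $k(t,t)\le b_0^2\lambda^{2t}$, that $\gamma\ge N^{-2}$, and that $f\in\mathcal H$ satisfies $\|f-g^0\|_2\le1/N$. Then, for large $N$,
$$R_N(k,\gamma)\le C(n+\gamma\|f\|_{\mathcal H}^2)$$
in each of these cases:

1. $n=\dim\mathcal H$;
2. $n=\log N$;
3. $k$ is AMLS, $n\le(\log N)^{3/4}$, and some $P\in\mathcal P_n$ has $\|P\|_\mu\le N^{-3}$.

The constant and the threshold for $N$ do not depend on $f$ or $\gamma$, and depend on $k$ only through $b_0,\lambda$.

*Proof.* Put $e=\hat g-g^0$. Then $|e(t)|\le a\lambda^t$ with $a=C(1+\|\hat g\|_{\mathcal H})$. For $M=\lceil\log^2N\rceil$,
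$$\|e\|_1\le\sqrt M\|e\|_2+Ca\lambda^M,\qquad\sum_{t>N/2}e(t)^2\le Ca^2\lambda^{2M}.$$
Thus (2) gives $N\|e\|_2^2\le C\|\Phi e\|^2+CNa^2\lambda^{2M}$. Since $\gamma\|\hat g\|_{\mathcal H}^2\le\|Y\|^2$, we have $\mathbb Ea^2\le CN^4$, so the last term has expectation $o(1)$. The minimizing property of $\bar g_N$ gives, for every integer $r\ge0$,
$$\begin{aligned}\mathbb E\|\Phi e\|^2&=\|\Phi(\bar g_N-g^0)\|^2+\sigma^2\sum_i\frac{s_i^4}{(s_i^2+\gamma)^2}\\&\le\|\Phi(f-g^0)\|^2+\gamma\|f\|_{\mathcal H}^2+\sigma^2\big(r+Ns_{r+1}^2/\gamma\big).\end{aligned}$$
The first term is $o(1)$ by (1). In case 1, take $r=n$.

In the other cases, consider unit vectors $\varphi\in\mathcal H$ with $\varphi(1)=\dots=\varphi(r)=0$. In case 2, a suitable $r=O(\log N)$ ensures $\|\varphi\|_2\le N^{-5/2}$. In case 3, take $r=n$. Then (A.3) gives
$$\|\varphi\|_2\le b_0N^{-3}\sum_t\tbinom{t-1}n\lambda^t=b_0N^{-3}\Big(\frac\lambda{1-\lambda}\Big)^{n+1}\le N^{-5/2}.$$
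In both cases the min–max principle and (1) yield $s_{r+1}^2\le c_2N^{-4}\log N$. Hence $Ns_{r+1}^2/\gamma=o(1)$. ◊

For (a), the estimator is linear in $Y$ and maps $\Phi g^0$ to $\bar g_N$. Its variance is therefore at least $\sigma^2\|\bar g_N\|_2^2/\|\Phi g^0\|^2$, and $\|\Phi g^0\|^2\le CN$ by (2). One of $\|\bar g_N\|_2$ and $\|\bar g_N-g^0\|_2$ is at least $\|g^0\|_2/2$, which proves (a).

Part (b) is case 1 of the lemma with $f=g^0$.

For (c), note that $g^0=|m|\chi$. Take $b=|m|$, let $\mu$ be uniform on the points $e^{\pm\mathrm i\omega_l}$, and use (A.2). ∎

### Proof of Theorem 3.1

The lower bound needs two lemmas.

**Lemma A.2.** Fix $\beta>0$. Let $k$ be an AMLS kernel with $b(t)\ge e^{-\beta t}$ for $t\ge t_1$ and $\|f\|_1\le N^{1/24}\|f\|_{\mathcal H}$ on $\mathcal H$. Suppose that $R_N(k,\gamma)\le\log N$, and let $n\ge1$ be an integer with $8c_2R_N(k,\gamma)\le n\le\sqrt N$. Then, for large $N$, some $P\in\mathcal P_n$ satisfies
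$$\|P\|_\mu\le C^nN^{-1/12}.$$
The constant and the threshold for $N$ may depend on $\beta$, but not otherwise on $k$, $\gamma$ or $n$.

*Proof.* By (A.4), $\|\bar g_N-g^0\|_2^2\le\sigma^2\log N/N$. So $\|\bar g_N\|_2\le C$ and $\|\bar g_N\|_{\mathcal H}\ge cN^{-1/24}$. Taking $\varphi=\bar g_N$ in (A.5) gives
$$\gamma\le CN^{7/12}(\log N)^{3/2}\le N^{5/6}.$$

Let $I=\{i:s_i^2\ge N^{5/6}\}$. By (2), $s_i^2\le c_2N\|\varphi_i\|_2^2+N^{3/4}$. For $i\in I$ this gives $\|\varphi_i\|_2^2\ge s_i^2/(2c_2N)$, so that $i$ contributes at least $\sigma^2/(8c_2N)$ to (A.4). Therefore $|I|\le n$.

Choose a real unit vector $(p_0,\dots,p_n)$ such that $f=\sum_jp_jx_{t_1+j}$ is orthogonal to $\varphi_i$ for all $i\in I$. Then $\|\Phi f\|^2\le N^{5/6}\|f\|_{\mathcal H}^2$, and (2) gives
$$\sum_{t\le N/2}f(t)^2\le CN^{-1/6}\|f\|_{\mathcal H}^2.$$
Consequently
$$\|f\|_{\mathcal H}^2=\sum_jp_j\frac{f(t_1+j)}{b(t_1+j)}\le C^nN^{-1/12}\|f\|_{\mathcal H}.$$
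The polynomial $P_0=\sum p_jz^j$ thus has $\|P_0\|_\mu=\|f\|_{\mathcal H}\le C^nN^{-1/12}$.

It remains to move its zeros to $\mathbb T$. Write $P_0=a\prod_{j\le n'}(z-r_j\xi_j)$ with $n'\le n$, $r_j\ge0$ and $|\xi_j|=1$. Then $1\le\sum|p_j|\le|a|\prod(1+r_j)$. For $z,\xi\in\mathbb T$,
$$|z-r\xi|^2=(1-r)^2+r|z-\xi|^2\ge\tfrac14(1+r)^2|z-\xi|^2.$$
So $P=(z-1)^{n-n'}\prod(z-\xi_j)$ satisfies $|P|\le2^n|P_0|$ on $\mathbb T$. ◊

**Lemma A.3.** Let $t_0$ be a sign reversal and $t_2\ge t_1$ an integer. There is $Q_0$, depending only on $\chi$ and $t_0$, with the following property. For every integer $Q\ge Q_0$ and every nonempty $Z\subset\mathbb T$ with at most $n$ points, there is an integer $\tau\in[t_2,t_2Q^{n+q}]$ such that $g^0(t_0)g^0(t_0+\tau)<0$ and
$$|z^\tau-1|\le2\pi/Q+\tau\operatorname{dist}(z,Z),\qquad z\in\mathbb T.\tag{A.6}$$
If $Z$ is the zero set of $P\in\mathcal P_n$, then
$$\|z^\tau-1\|_\mu\le2\pi/Q+\tau\|P\|_\mu^{1/n}.\tag{A.7}$$

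*Proof.* Dirichlet's theorem states that for any $d$ points of $\mathbb T$ there is a common exponent in $\{1,\dots,Q^d\}$ that brings all of them within $2\pi/Q$ of 1. Apply it to the $t_2$th powers of the points of $Z$ and of the $e^{\mathrm i\omega_l}$. Let $\tau$ be $t_2$ times the exponent.

Then $|\chi(t_0+\tau)-\chi(t_0)|\le(2\pi/Q)\sum|a_l|<|\chi(t_0)|$ for large $Q$. Since $m(t_0+\tau)>0>m(t_0)$, the sign claim follows. Inequality (A.6) follows from $|z^\tau-\zeta^\tau|\le\tau|z-\zeta|$. For (A.7), use $\operatorname{dist}(z,Z)\le|P(z)|^{1/n}$ and Jensen's inequality. ◊

*Lower bound.* By Proposition 2.2(a), we may assume $B\le N^{1/24}$. We may also assume $R_N\le\log N$. Rescale $k$ and $\gamma$ together so that $\|g^0\|_{\mathcal H}=1$; this does not change the estimator. Then $\|f\|_1\le B\|f\|_{\mathcal H}$. Also $|g^0(t)|\le b(t)\le B$, where the second inequality holds because $x_t$ is a unit vector with $x_t(t)=b(t)$.

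Put $n=\lceil8c_2R_N\rceil$, so that $n\le CR_N$ by Proposition 2.2(a). Take $P$ from Lemma A.2 with $e^{-\beta}=\lambda_1$. Take $\tau$ from Lemma A.3 with $t_2=t_1$ and $Q=\lceil B^2\rceil$. The sequence $g^0/b$ has opposite signs at $t_0$ and $t_0+\tau$, so (A.1) gives
$$\|z^\tau-1\|_\mu\ge|g^0(t_0)|/b(t_0).\tag{A.8}$$
The right side is at least $|g^0(t_0)|/B$. For $B_0$ large, (A.7) now yields $\|P\|_\mu^{1/n}\ge B^{-Cn}$. Thus $B^{-Cn^2}\le C^nN^{-1/12}$, and so $n^2\log B\ge c\log N$. This is the lower bound.

The upper bound needs two more lemmas, which are also used for Section 4. Call a sequence $\psi\ge0$ *admissible with length* $L\ge t_1$ if $\psi(t)\le1/2$ for $t\le t_1$ and $\psi(t)\ge2$ for $t>L$.

**Lemma A.4.** Let $\psi$ be admissible with integer length $L$, and let $\nu$ be a symmetric probability measure on $\mathbb T$. There is a stable AMLS kernel $k$ with the following property. Suppose that $N$ is large and that

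1. some $P\in\mathcal P_n$, with $n\le(\log N)^{2/3}$, has $|P|\le N^{-4}$ on $\operatorname{supp}\nu$;
2. some $F$ with $|F|\le a$, where $a\ge1$, is such that the transform $\tilde\psi$ of $F\nu$ is real and $|\psi(t)-\tilde\psi(t)|\le t^2N^{-2}$ for all $t\ge1$.

Then $R_N(k,\gamma)\le C(n+\gamma a^2)$ for $\gamma\ge N^{-2}$. If $\tilde\psi=\psi$, then $g^0\in\mathcal H_k$ and $B(k)\le Ca$. The constants and the threshold for $N$ depend on $\psi,\nu$ only through $L$.

*Proof.* Let $\varsigma$ be the $L$-periodic sequence equal to $\operatorname{sign}m$ on $\{1,\dots,L\}$. Then $\varsigma+\psi$ has the sign of $m$ everywhere and modulus at least $1/2$. Put
$$b=\frac m{\varsigma+\psi}.$$
Thus $0<b(t)\le C\lambda_2^t$ and $g^0=b\chi(\varsigma+\psi)$.

Let $\Xi\subset\mathbb T$ be a finite symmetric set containing $e^{\mathrm i\omega}$ for all frequencies $\omega$ of $\chi$ and of $\chi\varsigma$. Let $\mu_0$ be uniform on $\Xi$. Define $k$ by the envelope $b$ and the spectral measure
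$$\mu=\tfrac12(\mu_0+\mu_0*\nu).$$
It is stable, with $\|f\|_1\le\|b\|_1\|f\|_{\mathcal H}$.

The sequence $\chi(\varsigma+\tilde\psi)$ is the transform of a measure whose variation is dominated by $Ca\mu$. By (A.2), $f=b\chi(\varsigma+\tilde\psi)$ has $\|f\|_{\mathcal H}\le Ca$. Also $\|f-g^0\|_2\le CN^{-2}$. If $\tilde\psi=\psi$, then $f=g^0$, which gives the bound on $B(k)$.

Finally, the polynomial $\prod_{\xi\in\Xi}(z-\xi)\xi^nP(z/\xi)$ lies in $\mathcal P_{|\Xi|(n+1)}$. On $\operatorname{supp}\mu$ its modulus is at most $2^{|\Xi|(n+1)}N^{-4}\le N^{-3}$. Apply case 3 of Lemma A.1. ◊

**Lemma A.5.** For positive integers $d,p,j,S$ there are $\theta_1,\dots,\theta_{2p}\in[0,1/S]$ such that
$$w(t)=\frac1{2p}\sum_{i=1}^{2p}\prod_{s=0}^{d-1}\sin^2\big(\pi\theta_i(t-s)\big)$$
satisfies $w(t)\ge\frac12(d\,2^{j+3})^{-2d}$ for all integers $t$ with $S+d-1\le t<2^{jp}$.

*Proof.* Choose the $\theta_i$ independently and uniformly, and put $\eta=2^{-j-4}/d$. Fix $t$. Each $\theta_i(t-s)$ is uniform on an interval of length at least 1, so it lies within $\eta$ of an integer with probability at most $4\eta$. Call $i$ bad if this happens for some $s$.

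The probability of at least $p$ bad indices is at most $\binom{2p}p(4d\eta)^p\le2^{-jp}$. There are fewer than $2^{jp}$ values of $t$, so some choice has fewer than $p$ bad indices for every $t$. Each remaining product is at least $(2\eta)^{2d}$. ◊

*Upper bound.* For an integer $j\ge1$, put
$$p=\Big\lceil\sqrt{5\log_2N/j}\Big\rceil,\quad T=2^{jp},\quad d=t_1+1,\quad a_0=4(d\,2^{j+3})^{2d}.$$
Take $w$ from Lemma A.5 with $S=1$, and let
$$\psi(t)=a_0w(t)+3\Big(1-\frac{\sin(\pi t/T)}{\pi t/T}\Big).$$
Both terms are nonnegative. The first vanishes for $t\le t_1$ and is at least 2 for $t_1<t<T$. The second is at least 2 for $t\ge T$. It is at most $1/2$ for $t\le t_1$ when $N$ is large, because $T\ge2^{\sqrt{5\log_2N}}$. So $\psi$ is admissible with length $t_1$.

The sequence $\psi$ is the transform of a complex measure of total variation at most $a=a_0+6$. This measure is supported on at most $2p(2d+1)$ points together with the arc $|\arg z|\le\pi/T$. Let $\nu$ be its normalized variation, which is symmetric because $\psi$ is real on $\mathbb Z$. Condition 2 of Lemma A.4 then holds with $\tilde\psi=\psi$.

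Let $P$ have a zero at each of those points and $p$ further zeros at 1. Its degree is $O(p)$. On $\operatorname{supp}\nu$,
$$|P|\le C^pT^{-p}\le C^pN^{-5}\le N^{-4}.$$
Lemma A.4 gives a kernel with $\max\{a,B(k)\}\le C_0^j$, where $C_0>1$ does not depend on $j$ or $N$.

For $C_0\le B\le N$, choose $j=\lfloor\log B/\log C_0\rfloor$ and $\gamma=a^{-2}\ge N^{-2}$. Then $B(k)\le B$ and
$$R_N(k,\gamma)\le Cp\le C\sqrt{\log N/\log B}.\qquad∎$$

### Proof of Proposition 4.1

Part (a) is case 2 of Lemma A.1. For part (b), we need a substitute for the condition $g^0\in\mathcal H$.

**Lemma A.6.** Let $k$ be a stable AMLS kernel. Suppose that $\inf_N\gamma_N>0$ and $R_N(k,\gamma_N)\le\log N$ for all large $N$. Put $f_j=\bar g_{4^j}$. Then, for large $j$,
$$\|f_j-g^0\|_2\le e^{-j/2},\qquad\|f_j\|_{\mathcal H}\le j^2.$$
There are integers $K$ and $t_2\ge t_1$ such that $f_j(t)$ has the sign of $g^0(t)$ whenever $t\ge t_2$ and $j\ge Kt$. Moreover, $b(t)\ge e^{-\beta t}$ for some $\beta>0$ and all $t$.

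*Proof.* By (A.4), $\|f_j-g^0\|_2\le C\sqrt j\,2^{-j}$. Applying (A.5) to $\varphi=f_j-f_{j-1}$ gives
$$\tfrac12\big(\|f_j\|_{\mathcal H}^2-\|f_{j-1}\|_{\mathcal H}^2\big)\le\langle f_j,f_j-f_{j-1}\rangle\le Cj^2.$$
Summing gives $\|f_j\|_{\mathcal H}^2\le Cj^3$, and the first two claims follow.

Choose $K$ with $e^{-K/2}<\lambda_1$. For large $t$ and $j\ge Kt$, we have $|f_j(t)-g^0(t)|\le|g^0(t)|/2$, which proves the sign claim. It also gives
$$\lambda_1^t/2\le|f_{Kt}(t)|\le b(t)(Kt)^2.$$
Since $b>0$, increasing $\beta$ covers the finitely many remaining $t$. ◊

Suppose that $R_N=o(\log N)$. Lemmas A.6 and A.2 give $P\in\mathcal P_n$ with $n=o(\log N)$ and $\|P\|_\mu\le N^{-1/12+o(1)}$.

On the other hand, $\mu\ge c\nu$, where $\nu$ is normalized arc length on some set of positive length. The integral $\int\log|z-\zeta|\,d\nu(z)$ is bounded below uniformly in $\zeta\in\mathbb T$. Jensen's inequality gives $\|P\|_\mu\ge ce^{-Cn}=N^{-o(1)}$, a contradiction. ∎

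### Proof of Theorem 4.1

*Part (a).* Suppose that the claim fails. Then $8c_2R_N\le D_N/8$ for all large $N$, and Lemma A.6 applies.

For a large integer $n$, put $N=\lceil\exp(120n^2\log n)\rceil$. Then $D_N=(\sqrt{60}+o(1))n<8n$. Lemma A.2 gives $P\in\mathcal P_n$ with
$$\|P\|_\mu\le C^nn^{-10n^2}\le n^{-9n^2}.$$
Apply Lemma A.3 to its zeros, with $Q=n^7$ and with $t_2$ from Lemma A.6. The resulting time $t=t_0+\tau$ satisfies $t\le n^{8n}$ and $g^0(t)g^0(t_0)<0$.

Put $j=n^3$ and $J=\max\{j,Kt\}$. By (A.1) and (A.7),
$$\Big|\frac{f_j(t)}{b(t)}-\frac{f_j(t_0)}{b(t_0)}\Big|\le n^6\big(2\pi n^{-7}+n^{-n}\big)\to0.$$
Applying (A.3) to $f_J-f_j$, with $\binom{t-1}n\le n^{8n^2}$, gives
$$\frac{|f_J(t)-f_j(t)|}{b(t)}\le\big(1+2^nn^{8n^2}\big)\,2e^{\beta n-n^3/2}+2J^2n^{-n^2}\to0,$$
since $J\le Kn^{8n}$. Also $f_j(t_0)\to g^0(t_0)$. Together these imply
$$f_J(t)/b(t)\to g^0(t_0)/b(t_0)\ne0.$$
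But $f_J(t)$ has the sign of $g^0(t)$ by Lemma A.6, and this is opposite to the sign of $g^0(t_0)$. This is a contradiction.

*Part (b).* We use Lemma A.5 with $d=1$. In that case
$$0\le w(t)\le\min\{1,(\pi t/S)^2\}.\tag{A.9}$$
Moreover, $1-w$ is the transform of the symmetric probability measure
$$\nu_w=\tfrac12\delta_1+\frac1{8p}\sum_{i=1}^{2p}\big(\delta_{e^{2\pi\mathrm i\theta_i}}+\delta_{e^{-2\pi\mathrm i\theta_i}}\big).\tag{A.10}$$
This measure has at most $4p+1$ atoms, all within $2\pi/S$ of 1. The sequence $w$ is the transform of $\delta_1-\nu_w$, and $|\delta_1-\nu_w|\le\nu_w$.

Let $p_j=2^{16j}$ and $T_j=2^{jp_j}$ for $j\ge0$. For $j\ge1$, take $w_j$ from Lemma A.5 with parameters $(1,p_j,j,T_{j-1})$. Then $w_j\ge4^{-j}/128$ on $[T_{j-1},T_j)$. Put
$$\psi=\epsilon\sum_{j\ge1}5^jw_j,\qquad\nu=\sum_{j\ge1}2^{-j}\nu_{w_j}.$$
The series for $\psi$ converges by (A.9), and $\psi(t)\to\infty$. For a small fixed $\epsilon\in(0,1]$, the sequence $\psi$ is therefore admissible with some length. We check the two conditions of Lemma A.4 for every large $N$.

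Let $j$ be the least index with $jp_j^2\ge5\log_2N$. Then $j\ge c\log\log N$ and $(j-1)p_{j-1}^2<5\log_2N$, so $p_j=O(D_N)$. Let $P$ have a zero at each atom of $\nu_{w_1},\dots,\nu_{w_j}$ and $p_j$ further zeros at 1. Its degree is $O(p_j)$. The rest of $\operatorname{supp}\nu$ lies within $2\pi/T_j$ of 1, and there
$$|P|\le C^{p_j}2^{-jp_j^2}\le N^{-4}.$$

Next let $J$ be the least index with $T_J\ge N^2$, and put $\tilde\psi=\epsilon\sum_{i\le J}5^iw_i$. By (A.9), for large $N$,
$$|\psi(t)-\tilde\psi(t)|\le\pi^2t^2\sum_{i>J}5^iT_{i-1}^{-2}\le t^2/T_J\le t^2N^{-2}.$$
Condition 2 holds with $a=10^J$. Since $T_{J-1}<N^2$, we have $2^{16J}=O(\log N)$. Therefore
$$a^2\le2^{7J}=O\big((\log N)^{7/16}\big)=o(D_N).$$
Lemma A.4 gives $R_N(k,\gamma)=O(D_N)$. ∎

### Proof of Theorem 4.2

*Part (a).* Normalize $\|g^0\|_{\mathcal H}=1$. Then $b\ge|g^0|$, so Lemma A.2 is available.

We first show that $\mu$ cannot be too concentrated. Put $\kappa=|g^0(t_0)|/b(t_0)$, and fix $Q\ge Q_0$ with $2\pi/Q\le\kappa/4$. Fix $K$ with $t_1Q^{n+q}e^{-Kn}\le\kappa/4$ for all $n\ge1$. Let $Z\subset\mathbb T$ be nonempty with at most $n$ points, and take $\tau$ from Lemma A.3 with $t_2=t_1$. Inequality (A.8) holds for this $\tau$, as it uses only the sign change. Together with (A.6) it gives
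$$\kappa^2\le\kappa^2/4+4\,\mu\{z:\operatorname{dist}(z,Z)>e^{-Kn}\}.$$
Hence, with $\delta=3\kappa^2/16$,
$$\mu\{z:\operatorname{dist}(z,Z)>e^{-Kn}\}\ge\delta.\tag{A.11}$$

Fix an integer $M>2/\delta$, and put $\epsilon=2^{-M-1}$ and $\alpha=1/(2-\epsilon/2)$. Suppose that $\inf_\gamma R_N=O((\log N)^\alpha)$. For large $n$, take $N=\lceil\exp(36n^{2-\epsilon})\rceil$. Some $\gamma$ then has $R_N=o(n)$, and Lemma A.2 gives $P_n\in\mathcal P_n$ with $\|P_n\|_\mu\le\exp(-2n^{2-\epsilon})$.

Define two subsets of $\mathbb T$:

- $A_n$ consists of the points within $\exp(-n^{1+\epsilon})$ of a zero of $P_n$.
- $G_n$ consists of the points with at least $n^{1-2\epsilon}/2$ zeros, counted with multiplicity, within distance $r_n=\exp(-n^{1-\epsilon}/2)$.

Outside $A_n\cup G_n$,
$$-\log|P_n(z)|<\tfrac12n^{1-2\epsilon}\,n^{1+\epsilon}+n\cdot\tfrac12n^{1-\epsilon}=n^{2-\epsilon}.$$
By Chebyshev's inequality, $\mu(A_n\cup G_n)\ge1-\delta/2$ for large $n$.

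Take a maximal subset of $G_n$ with mutual distances above $2r_n$. The discs of radius $r_n$ around its points are disjoint, so it has at most $2n^{2\epsilon}$ points. All of $G_n$ lies within $2r_n$ of this subset.

Now put $n_i=n^{2^i}$ for $i=1,\dots,M$. For $l>i$ we have $n_l^{2\epsilon}\le n\le n_i$. We also have $2r_{n_l}\le\exp(-n_i^{1+\epsilon})$ for large $n$, because $2-2\epsilon>1+\epsilon$. Thus
$$A_{n_i}\cup\bigcup_{l>i}G_{n_l}$$
lies within $\exp(-n_i^{1+\epsilon})$ of at most $2Mn_i$ points. For large $n$, (A.11) shows that its complement has measure at least $\delta$. Hence
$$\mu\Big(G_{n_i}\setminus\bigcup_{l>i}G_{n_l}\Big)\ge\delta/2,\qquad i=1,\dots,M.$$
These sets are disjoint and $M\delta/2>1$, a contradiction.

*Part (b).* We may assume $\alpha<2/3$. Choose $\vartheta>1$ and then an integer $M$ such that, with $A=\vartheta^M$,
$$\alpha':=1-\frac1{2\vartheta}+\frac1{2(A-1)}<\alpha.$$
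Let $p_j=\lceil2^{\vartheta^j}\rceil$ and $T_j=2^{p_j}$. Take $w_j$ from Lemma A.5 with parameters $(1,p_j,1,T_{j-1})$, so that $w_j\ge2^{-9}$ on $[T_{j-1},T_j)$.

Fix a large $j_0$. For each residue $r$ modulo $M$, let $\nu^{(r)}$ be the convolution of the measures $\nu_{w_j}$ of (A.10) over all $j\ge j_0$ with $j\equiv r$. It exists because $\sum_j1/T_j<\infty$. Its transform is
$$\rho_r=\prod_{j\ge j_0,\ j\equiv r}(1-w_j).$$
Put
$$\psi=2^{10}\sum_r(1-\rho_r),\qquad\nu=\frac{\delta_1+\sum_r\nu^{(r)}}{M+1}.$$
Then $\psi\ge0$, and $\psi(t)\ge2$ for $t\ge T_{j_0-1}$. Also $\psi\le2^{10}\sum_{j\ge j_0}w_j$, which by (A.9) is at most $1/2$ for $t\le t_1$ when $j_0$ is large. So $\psi$ is admissible. Condition 2 of Lemma A.4 holds with $\tilde\psi=\psi$ and a constant $a$.

For condition 1, write $\ell=\log N$. For each $r$, let $j\equiv r$ be the largest index with $p_j\le\sqrt\ell$. The factors of $\nu^{(r)}$ up to index $j$ have a convolution with at most
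$$\prod_{j_0\le i\le j,\ i\equiv r}(4p_i+1)\le p_j^{A/(A-1)+o(1)}$$
atoms. The support of $\nu^{(r)}$ lies within $C/T_{j+M-1}$ of these atoms. Place a zero of multiplicity $\lceil8\ell/p_{j+M-1}\rceil$ at each of them. Since $8\log2>5$, the factor belonging to the nearest atom is at most $N^{-5}$ on $\operatorname{supp}\nu^{(r)}$.

To count these zeros, note that
$$p_j=p_{j+M}^{1/A+o(1)},\qquad p_{j+M-1}=p_{j+M}^{1/\vartheta+o(1)},\qquad p_{j+M}>\sqrt\ell.$$
Since $\alpha'<1$, we have $1/(A-1)<1/\vartheta$. The number of zeros is therefore at most
$$\ell^{\frac A{2(A-1)}+o(1)}+\ell\,p_{j+M}^{\frac1{A-1}-\frac1\vartheta+o(1)}\le\ell^{\alpha'+o(1)}.$$

Let $P$ have all these zeros, for all $r$, and one more at 1. Its degree is $n=O(\ell^\alpha)$, and $|P|\le2^nN^{-5}\le N^{-4}$ on $\operatorname{supp}\nu$. Lemma A.4 gives a stable AMLS kernel with $g^0\in\mathcal H_k$ and $R_N(k,\gamma)=O((\log N)^\alpha)$. ∎
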